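# What Is a Proxy Worth? The Three-Pass Regression Filter Against Random Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The three-pass regression filter (3PRF) compresses many predictors with the help of proxies, which come from economic theory or are built from the forecast target. We ask how much better such proxies can be than random numbers. For Gaussian data with any covariance matrix and any number of predictors, we bound the accuracy of all proxies constructed in $r$ adaptive rounds. The bound is given by a scalar recursion, and an explicit construction attains it. It follows that whenever a filter with a bounded number of rounds and $o(T)$ proxies is consistent, so is a filter whose proxies are pure noise. If theory proxies deliver a relative excess forecast error $\rho\to0$, noise delivers at most $(2+o(1))\sqrt\rho$, and both the exponent and the constant are sharp. With $r$ rounds the sharp exponent is $1/(r+1)$. The rates extend to serially dependent factor models.

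JEL CODES: C22, C38, C53
Key words: forecast, factor model, proxy, partial least squares, random projection

## 1 Introduction

A forecaster with $N$ predictors and $T$ observations must usually reduce dimension before running a regression. The three-pass regression filter of Kelly and Pruitt (2014) does so under the guidance of *proxies*. These may be suggested by economic theory or generated automatically from the target, in which case the method is essentially partial least squares (PLS). The theory of the filter requires proxies that span the relevant factors, and its authors warn in their footnote 9 that it fails when the proxies are only weakly related to those factors.

What, then, is the information in a proxy worth? A natural control experiment replaces the proxies by random numbers and lets the forecaster use more of them. We call the result the *placebo filter*. One might expect a large class of problems, with weak relevant factors or many strong irrelevant ones, in which a well-chosen proxy yields consistent forecasts and the placebo does not. We show that for Gaussian data this class is empty.

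Our first result is an exchange rate between informative proxies and noise. Let $\Sigma$ be the predictor covariance and $m(\kappa)=\operatorname{tr}\Sigma^2(\Sigma^2+\kappa)^{-1}$. About $m(\kappa)$ noise proxies approximate the optimal forecast with an explicit error $b(\kappa)$. Each round of proxy construction can at best replace $\kappa$ by
$$\kappa\,m(\kappa)/T,$$
and suitable proxies achieve this. The bound binds even a forecaster who knows the true model. In a factor model with white idiosyncratic noise and $N$ comparable to $T$, the best possible theory proxies are worth $NT/(N+T)$ columns of random numbers.

The second result compares feasible forecasts. If an $r$-round filter has relative excess error $\rho$, the placebo filter has at most about $2\rho^{1/(r+1)}$. Proxies can therefore improve the rate of convergence, but they cannot create consistency. We give one necessary and sufficient condition for consistency of the entire class, and show that the exponent is sharp for every $r$.

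The third result extends the rate comparison to serially dependent factor models, including the Monte Carlo designs of Kelly and Pruitt.

Earlier work studies particular procedures. Cook and Forzani (2019) and Ahn and Bae (2022) derive asymptotics for PLS. Giglio, Xiu and Zhang (2023) show how weak factors bias it, and Boot and Keijsers (2025) analyze random projections under weak loadings. Hucker, Reiß and Stark (2025) bound the risk of PLS from above, and Lu, Goodhill and Hu (2026) optimize risk within its Krylov space. Kim et al. (2026) prove lower bounds, valid for arbitrary covariance, for monotone spectral filters. That class contains neither PLS nor filters using outside variables. To our knowledge, ours is the first sharp bound that holds over all choices of proxies. Section 3 discusses the closest mathematical antecedents.

Section 2 states the results, Section 4 gives examples, and the appendix contains the proofs.

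## 2 The Value of a Proxy

### 2.1 The Estimators

Let $X$ be the $T\times N$ matrix of predictors with rows $x_t'$, let $y$ stack the targets $y_{t+1}$, and let $Z$ hold the proxies. By equation (4) of Kelly and Pruitt, the 3PRF coefficient on the predictors lies in the column span of $J_NX'J_TZ$, where the $J$ matrices remove means. We absorb $J_T$ into $Z$ and $J_N$ into the predictors, so the span is that of $X'Z$. Predictor scales are treated as nonrandom. All variables have mean zero, so we omit the forecast intercept, which could only add to the loss.

The forecaster starts with $y$ and a collection of theory variables $\zeta_t$.

**Definition 1.** *An $r$-round rule proceeds as follows. In round $i$ it chooses a block of proxies $Z_i$ and observes $X'Z_i$ (a first pass). It then chooses a block of cross-sectional weights $W_i$ and observes $XW_i$ (a second pass). Each choice may depend measurably on $y$, on the whole sample of $\zeta$, on earlier observations, on independent random numbers and on the true distribution. The rule has size $L\ge1$ if $Z=(Z_1,\dots,Z_r)$ and $(W_1,\dots,W_r)$ each have at most $L$ columns. An $r$-round filter is such a rule together with any estimator $\hat a\in\operatorname{span}(X'Z)$.*

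The theory-proxy 3PRF has $r=1$, however many proxies it uses. The filter with $L$ automatic proxies has $r=L$. The definition also allows leads, lags and nonlinear transformations of proxies, weighted second passes, and any third pass.

The competitor is defined in Table 1. It departs from the 3PRF only by including the proxies as controls in the last regression. This removes from the third pass the part of the sample used by the first.

**Table 1: The Placebo Filter**

| Pass | Description |
|---|---|
| 0. | Draw a $T\times M$ matrix $Z$ of independent standard normals, with $M\le T/2$. |
| 1. | Regress each predictor on $Z$ and keep the slopes. |
| 2. | Regress each cross section $x_t$ on these slopes to obtain $\hat F_t$. |
| 3. | Regress $y_{t+1}$ on $\hat F_t$ and $z_t$. Forecast using only the term in $\hat F_t$. |

*Notes:* Redundant regressors are dropped.

### 2.2 Assumptions

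**Assumption 1.** *The vectors $(x_t,y_{t+1},\zeta_t)$ are independent over $t$ with a common centered Gaussian law, $\zeta_t\in\mathbb R^d$, and $\operatorname{Var}(y_{t+1})\le1$.*

No factor structure is imposed, and $\zeta_t$ may be correlated with the forecast error. Restricting to its range, we take $\Sigma=\operatorname{Var}(x_t)$ to be invertible, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Let $\alpha$ be the population coefficient of $y_{t+1}$ on $x_t$ and let $\sigma^2>0$ be the residual variance. The excess mean squared error of a coefficient $a$ on a new observation is
$$\ell(a)=(a-\alpha)'\Sigma(a-\alpha).$$
In a factor model, the mean squared distance to the infeasible best forecast is $\ell(a)$ plus a term common to all methods.

Define the *span error* of a set of proxies as
$$\mathcal A(Z)=\min\{\ell(a):a\in\operatorname{span}(X'Z)\}.$$
With $\theta=\Sigma^{1/2}\alpha$ and $\kappa>0$, put
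$$m(\kappa)=\operatorname{tr}\,\Sigma^2(\Sigma^2+\kappa)^{-1},\qquad b(\kappa)=\kappa\,\theta'(\Sigma^2+\kappa)^{-1}\theta .$$
The function $m$ decreases continuously from $N$ to $0$. Each of the functions $g(\kappa)=b(\kappa)$ and $g(\kappa)=\kappa m(\kappa)$ is nondecreasing and satisfies
$$g(s\kappa)\ge s\,g(\kappa)\qquad(0<s\le1).\tag{1}$$

Limits are taken as $T\to\infty$ with $r$ fixed. The quantities $N,\Sigma,\alpha,\kappa,L$ and $d$ may vary arbitrarily with $T$. We write "w.h.p." for "with probability tending to one."

### 2.3 The Exchange Rate

We begin with noise. The first two parts of the following theorem are a version of a known formula for random projections (see Section 3).

**Theorem 1.** *Let Assumption 1 hold, let $Z$ consist of $M\le T$ noise proxies, and suppose $m(\kappa)\to\infty$.*

*(i) If $\liminf M/m(\kappa)>1$, then $\mathcal A(Z)\le b(\kappa)$ w.h.p.*

*(ii) If $\limsup M/m(\kappa)<1$, then $\mathcal A(Z)\ge b(\kappa)$ w.h.p.*

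*Moreover, for any $M\le T/2$ and $M'=\min(M,N)$, the loss of the placebo filter is distributed as*
$$\mathcal A(Z)+\big(\sigma^2+\mathcal A(Z)\big)\,\chi^2_{M'}/\chi^2_{T-M-M'+1},\tag{2}$$
*where the chi-squared variables and $\mathcal A(Z)$ are independent.*

Our main result places all other proxies on the same scale.

**Theorem 2.** *Let Assumption 1 hold. Take $\kappa_0$ with $m(\kappa_0)\to\infty$ and $m(\kappa_0)\le T$, and define*
$$\kappa_{j+1}=\kappa_j\,m(\kappa_j)/T.\tag{3}$$

*(i) Every $r$-round rule with $L+d=o(m(\kappa_0))$ satisfies*
$$\mathcal A(Z)\ge(1-o_p(1))\,b(\kappa_r).$$

*(ii) Suppose $m(\kappa_0)=o(T)$ and the theory variable is $\zeta_t=x_t'\Sigma(\Sigma^2+\kappa_r)^{-1}\alpha$. Then an $r$-round rule with one proxy per round, supplemented by $\lceil2m(\kappa_0)\rceil$ noise proxies, satisfies*
$$\mathcal A(Z)\le(1+o_p(1))\,b(\kappa_r).$$

The rule in (ii) uses the true parameters. Its purpose is to show that (3) is the right recursion. The two parts allow different numbers of proxies, but this gap disappears when the idiosyncratic spectrum is diffuse.

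**Corollary 1.** *Let Assumption 1 hold. For some $K$ put $\tau=\sum_{j>K}\lambda_j^2$ and $\nu=\tau/\lambda_{K+1}^2$. Suppose $d\geq1$, $K+d=o(L)$ and $L=o(\min(\nu,T))$. Start (3) at $\kappa_1=\tau/T$. Then every $r$-round rule of size $L$ has $\mathcal A(Z)\ge(1-o_p(1))b(\kappa_r)$. With a suitable theory variable, some such rule has $\mathcal A(Z)\le(1+o_p(1))b(\kappa_r)$.*

In a $K$-factor model with $K$ fixed and idiosyncratic eigenvalues bounded above and below, $\nu$ is of order $N$.

Comparing with Theorem 1, the best $r$-round proxies are worth
$$M_r=m(\kappa_r)$$
columns of noise. This number depends only on $r$, $T$ and the spectrum of the predictors. It is the same for every target.

### 2.4 Consistency and Rates

Informative proxies pack the content of $M_r$ noise columns into fewer, which reduces estimation error in the third pass. The next theorem limits that gain.

**Theorem 3.** *Let Assumption 1 hold. Suppose an $r$-round filter has $\ell(\hat a)\le(1+o_p(1))\sigma^2\rho$, where $\rho\to0$ is nonrandom and $L+d=o(T\rho^{1/(r+1)})$. Then the placebo filter with $M=\lceil T\rho^{1/(r+1)}\rceil$ has loss at most*
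$$(2+o_p(1))\,\sigma^2\rho^{1/(r+1)}.$$

Call a filter consistent if its loss tends to zero in probability.

**Corollary 2.** *Under Assumption 1 the following are equivalent.*

*(a) Some filter with a fixed number of rounds and $L+d=o(T)$ is consistent.*

*(b) The placebo filter is consistent for some $M=o(T)$.*

*(c) $\inf_\kappa\{b(\kappa)+m(\kappa)/T\}\to0$.*

The forecaster need not know $M$. She can compute placebo filters with $M=1,2,4,\dots$ on half the sample, and regress the target on their forecasts in the other half. By Fact 4 in the appendix, her loss exceeds that of the best candidate by $O_p(\log T/T)$.

### 2.5 Serial Dependence

**Assumption 2.** *The process $(x_t,f_t,y_{t+1})$ is stationary, centered and Gaussian, with $\operatorname{Var}(y_{t+1})\le1$, $f_t\in\mathbb R^d$ and $x_t=\Phi f_t+\varepsilon_t$.*

1. *The process $\varepsilon$ is independent of $(f,y,\zeta)$, and $\operatorname{Cov}(\varepsilon_t,\varepsilon_s)=R_{ts}\Sigma_\varepsilon$ for a correlation matrix $R$.*
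2. *For a fixed $\Lambda$, the eigenvalues of $R$ and of $\operatorname{Var}(\operatorname{vec}X\Sigma^{-1/2})$ lie in $[\Lambda^{-1},\Lambda]$, and those of $\operatorname{Var}(y)$ are at most $\Lambda$.*
3. *The total variation distance between the joint law of the first and last thirds of $(X,y)$ and the product of their laws tends to zero.*

Here $d$ counts factors, and $\zeta$ may have any dimension and distribution. The matrix $\Sigma_\varepsilon$ is unrestricted. The autoregressive designs in Section 4 of Kelly and Pruitt satisfy the assumption with $\Lambda=19$ when $\log N=o(T)$, after rescaling the target. The loss $\ell$ continues to refer to an independent draw from the stationary distribution.

The *split placebo filter* runs its first pass on the first third of the sample and its third pass, without controls, on the last third.

**Theorem 4.** *Let Assumption 2 hold. Suppose an $r$-round filter has $\ell(\hat a)\le\rho$ w.h.p., where $\rho\to0$ and $L+d=o(T\rho^{1/(r+1)})$. Then the split placebo filter with $M=\lceil T\rho^{1/(r+1)}\rceil$ has loss $O_p(\rho^{1/(r+1)})$.*

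## 3 Related Procedures

### 3.1 Randomized Range Finding

A first pass on noise yields random combinations of observed cross sections. These have covariance proportional to $\Sigma$, so they point mostly along the factor loadings. This is the randomized range finder of Halko, Martinsson and Tropp (2011). Under Assumption 1 the placebo filter has the same law as a split-sample Nyström regression; see Rudi, Camoriano and Rosasco (2015) for the Nyström method. Fan and Liao (2022) similarly build factor weights from an initial observation.

Dereziński et al. (2020) derive the formula in Theorem 1(i)–(ii) in expectation under a stable rank condition. We give a short proof of the version needed here. The new results are the comparisons with informative proxies.

### 3.2 Partial Least Squares and First-Order Methods

When $\Sigma=I$ and $N/T\to c\in(0,1)$, Corollary 1 gives
$$b(\kappa_r)\sim\|\alpha\|^2/(1+c^{-1}+\dots+c^{-r}).$$
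This is the limiting squared residual of $r$ steps of the minimal residual algorithm on a Wishart matrix (Paquette and Trogdon, 2023). Theorem 2 shows that no adaptive rule improves on it, and gives the corresponding optimum for general $\Sigma$.

The recursion (3) resembles state evolution for message passing. Celentano, Montanari and Wu (2020) prove optimality of message passing among first-order methods, for designs with independent entries, proportional dimensions and a prior on the parameter. There the obstacle is ignorance of the parameter. Here the parameter may be known, and the obstacle is the sampling noise in $X'Z$.

## 4 Examples

### 4.1 Factor Models

Suppose a fixed number $K$ of factors drives the predictors and the forecastable part of the target, and the idiosyncratic covariance is $I$. If $N/T\to c\in(0,\infty)$, then $\kappa_1\to c$ and
$$M_1\sim NT/(N+T).$$
When $N=T$ we have $\kappa_r\to1/r$, so $M_r\sim Tr/(r+1)$.

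Far fewer noise proxies suffice for consistency. Since $\theta$ lies in the leading eigenspace, $b(\kappa)\le\kappa/\lambda_K^2$. With strong factors, $N\to\infty$, and any $M\to\infty$ with $M=o(T)$, Theorem 1 with $\kappa=2N/M$ gives a placebo loss of $O_p(1/(NM)+M/T)$. Success of a theory-proxy forecast is therefore not by itself evidence for the theory.

With one factor and $\|\theta\|$ bounded away from zero, condition (c) reads $N/(T\lambda_1^2)\to0$. If it holds, noise proxies are consistent. If it fails, no filter covered by Corollary 2 is.

### 4.2 Sharpness

**Proposition 1.** *Let Assumption 1 hold with $\sigma^2=1/2$.*

*(i) Let $N=\lfloor T^{0.8}\rfloor$, $\Sigma=\operatorname{diag}(T^{0.2},1,\dots,1)$ and $\theta=(2^{-1/2},0,\dots,0)'$. The 3PRF with the single theory proxy $x_{1t}$ has loss $(1+o_p(1))\sigma^2\rho$, where $\rho=T^{-0.6}$. For every sequence $M$, the placebo filter has loss at least $(2-o_p(1))\sigma^2\sqrt\rho$.*

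*(ii) Let $\Sigma=I$, $N\to\infty$, $\delta=N/T\le1/100$, $\|\alpha\|^2=\delta/2$ and $\zeta_t=x_t'\alpha$. An $r$-round filter computable from $(X,y,\zeta)$ has loss $O_p(\delta(9\delta)^r+1/T)$, uniformly in $r$. For every sequence $M$, the placebo filter has loss at least $\delta/5$ w.h.p.*

Part (i) shows that the constant 2 in Theorem 3 is attained for $r=1$. In part (ii), the choice $\delta\asymp T^{-1/(r+1)}$ gives losses of order $1/T$ and $T^{-1/(r+1)}$, so the exponent is sharp for each $r$. Holding $\delta$ fixed and letting $r\to\infty$ shows that Corollary 2 needs its bound on the number of rounds.

## 5 Conclusion

For Gaussian data, the information in a proxy can be measured in columns of random numbers, at a rate given by (3). Theory proxies can at most square the relative excess error of the placebo filter, and each further round adds at most one power. No fixed number of rounds enlarges the set of problems that can be forecast consistently. This makes the placebo filter a natural benchmark in applications.

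Our results do not cover non-Gaussian panels or estimated predictor scales. They also leave open whether the particular automatic proxies of Kelly and Pruitt can escape Corollary 2 when their number diverges.

## A Appendix

### A.1 Overview

A *standard* vector or matrix has independent $N(0,1)$ entries. We write $P_V$ for the orthogonal projection on $V$ and $P_V^\perp=I-P_V$. Throughout, $G=X\Sigma^{-1/2}$, so that
$$\ell(X'z)=\|\theta-\Sigma G'z\|^2 .$$
Besides Gaussian concentration for Lipschitz functions, we use four known facts.

**Fact 1** (Vershynin, 2018, Theorem 11.1.5, together with $|\mathbb E\|Bg\|-\|B\|_F|\le\|B\|$). If $\|B\|\le1$ and $\Gamma$ is standard with $l$ columns, then for an absolute constant $C$,
$$\mathbb E\sup_{\|c\|=1}\big|\,\|B\Gamma c\|-\|B\|_F\big|\le C\sqrt l .$$

**Fact 2** (Gordon's inequality, as in Thrampoulidis, Oymak and Hassibi, 2015). Let $p$ and $q$ range over compact subsets of unit spheres, let $\psi$ be continuous, and let $\Gamma,g,h$ be independent and standard. For every $t$,
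$$\mathbb P\Big(\min_p\max_q\{p'\Gamma q+\psi(p,q)\}<t\Big)\le2\,\mathbb P\Big(\min_p\max_q\{g'p+h'q+\psi(p,q)\}\le t\Big).$$

**Fact 3** (Gaussian conditioning; Bolthausen, 2014; Bayati and Montanari, 2011). Suppose products $G'z$ and $Gv$ of a standard matrix are revealed successively. Each $z$ or $v$ depends only on earlier outcomes and on variables independent of $G$. Let $U$ and $V$ be the spans of the vectors used so far. Conditionally on this history, $P_U^\perp GP_V^\perp$ has the law of $P_U^\perp\tilde GP_V^\perp$ for an independent standard $\tilde G$.

**Fact 4** (Hotelling's distribution). Consider least squares on $n$ i.i.d. centered Gaussian observations, with $k\le n$ nondegenerate regressors and residual variance $s^2$. The squared coefficient error, in the norm given by the regressor covariance, is distributed as $s^2\chi_k^2/\chi^2_{n-k+1}$ with independent numerator and denominator.

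The central argument is in A.4. It measures the error after each round in a different ridge norm, chosen so that the noise added by the proxies pays for the corrections they make.

### A.2 Auxiliary Lemmas

For a subspace $V\subset\mathbb R^N$ and $A=\Sigma P_V^\perp$, define
$$|e|^2_{\kappa,V}=\min_{u\perp V}\big\{\|e-\Sigma u\|^2+\kappa\|u\|^2\big\}=\kappa\,e'(AA'+\kappa)^{-1}e.\tag{A1}$$
Then $|e|_{\kappa,V}\le\|e\|$ and $|\theta|^2_{\kappa,\{0\}}=b(\kappa)$. The probability bounds in both lemmas below are uniform in the nonrandom inputs, so the lemmas may be applied conditionally.

**Lemma 1.** *Let $V$ and $\mathcal E$ be subspaces of dimension at most $p$, and let $\Gamma$ be standard with at most $p$ columns. If $1\le p=o(m(\kappa))$, then uniformly over $e\in\mathcal E$ and all $c$,*
$$|e-\Sigma P_V^\perp\Gamma c|^2_{\kappa,V}=(1+o_p(1))\big(|e|^2_{\kappa,V}+\kappa m(\kappa)\|c\|^2\big).$$

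*Proof.* Put $B=(AA'+\kappa)^{-1/2}A$ and $\tilde e=(AA'+\kappa)^{-1/2}e$. The left side is $\kappa\|\tilde e-B\Gamma c\|^2$, and $\|B\|\le1$. Since $AA'=\Sigma^2-\Sigma P_V\Sigma$, eigenvalue interlacing gives $m(\kappa)-p\le\|B\|_F^2\le m(\kappa)$. By Fact 1, uniformly in $c$,
$$\|B\Gamma c\|^2=(1+o_p(1))\,m(\kappa)\|c\|^2 .$$

Let $P$ project on the space in which $\tilde e$ ranges. Then $\|PB\|_F\le\sqrt p$, so Fact 1 gives $\|PB\Gamma\|=O_p(\sqrt p)$. Hence
$$2|\tilde e'B\Gamma c|\le O_p\big(\sqrt{p/m(\kappa)}\big)\big(\|\tilde e\|^2+m(\kappa)\|c\|^2\big).\qquad\square$$

**Lemma 2.** *Given a square matrix $A$, a vector $e$ and $\kappa>0$, put $B=(AA'+\kappa)^{-1/2}A$, $m=\|B\|_F^2$ and $\beta=\kappa e'(AA'+\kappa)^{-1}e$. Suppose $m\to\infty$. Let $\Gamma$ be a centered Gaussian matrix with $M$ columns, and let $\Delta=\min_c\|e-A\Gamma c\|^2$.*

*(a) If $\Lambda^{-1}I\preceq\operatorname{Var}(\operatorname{vec}\Gamma)\preceq\Lambda I$ and $\liminf M/m>\Lambda^2$, then $\Delta\le\beta$ w.h.p.*

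*(b) If $\Gamma$ is standard and $\limsup M/m<1$, then $\Delta\ge\beta$ w.h.p.*

*Proof.* If $A'e=0$, then $\Delta=\beta=\|e\|^2$. Otherwise let
$$\mathcal S=\{A'v:\ \|A'v\|=1,\ e'v\ge\sqrt\beta\,\|v\|\}.$$
Let $\phi$ be the unit vector along $(AA'+\kappa)^{-1/2}e$, so that $B'\phi\ne0$. With $w=(AA'+\kappa)^{1/2}v$ we have
$$A'v=B'w,\qquad e'v=\sqrt{\beta/\kappa}\;\phi'w,\qquad\kappa\|v\|^2=\|w\|^2-\|B'w\|^2.\tag{A2}$$
Thus $\mathcal S$ consists of the unit vectors $B'(t\phi+w_0)$ with $t\ge0$, $w_0\perp\phi$ and $\|w_0\|\le1$. Every such $w_0$ occurs for some $t$, and always $t\|B'\phi\|\le2$. So $\mathcal S$ is compact, and for every vector $g$,
$$\Big|\max_{x\in\mathcal S}g'x-\|P_\phi^\perp Bg\|\Big|\le2\,|g'B'\phi|/\|B'\phi\|.$$
The maximum is therefore $\sqrt m+O_p(1)$ if $g$ is standard. It is at most $\Lambda\sqrt m+O_p(1)$ if $g$ is centered Gaussian with covariance at most $\Lambda^2I$.

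(a) Write $\sqrt\Lambda\,\Gamma=\Gamma_0+\Gamma_1$, with $\Gamma_0$ standard and $\Gamma_1$ an independent Gaussian matrix with covariance at most $(\Lambda^2-1)I$. Conditionally on $\Gamma_1$, apply Fact 2 to
$$\min_{x\in\mathcal S}\max_{\|c\|=1}x'(\Gamma_0+\Gamma_1)c .$$
Taking $c=h/\|h\|$ shows that the comparison problem has value at least
$$\|h\|+\min_{x\in\mathcal S}\big(g+\Gamma_1h/\|h\|\big)'x\ge\sqrt M-\Lambda\sqrt m-O_p(1),$$
which diverges. So w.h.p. no $x\in\mathcal S$ satisfies $\Gamma'x=0$.

Let $v$ be the residual from projecting $e$ on $A\Gamma$. Then $e'v=\|v\|^2=\Delta$ and $\Gamma'A'v=0$. If $\Delta>\beta$, then $e'v>\sqrt\beta\|v\|$, which by (A2) forces $A'v\ne0$. The vector $A'v/\|A'v\|$ would then be an excluded element of $\mathcal S$.

(b) Apply Fact 2 to $\min_{\|c\|=1}\max_{x\in\mathcal S}(-x'\Gamma c)$. The comparison value is $\sqrt m-\sqrt M+O_p(1)$, which diverges. So w.h.p., for every $c$ there is $v\ne0$ with $e'v\ge\sqrt\beta\|v\|$ and $v'A\Gamma c\le0$. Cauchy–Schwarz gives $\|e-A\Gamma c\|\ge\sqrt\beta$. $\square$

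### A.3 Noise Proxies

*Proof of Theorem 1.* Let $Q$ and $Q_\perp$ be orthonormal bases of $\operatorname{span}Z$ and its complement. The matrix $G'Q$ is standard, so (i) and (ii) follow from Lemma 2 with $A=\Sigma$, $e=\theta$ and $\Lambda=1$.

By the Frisch–Waugh–Lovell theorem, the third pass regresses $Q_\perp'y$ on $Q_\perp'XX'Z$. Given $Z$, the matrix $Q_\perp'(X,y)$ has $T-M$ independent rows with the original law, and it is independent of $X'Z$. Conditionally on $X'Z$, there are $M'$ nondegenerate regressors and the residual variance is $\sigma^2+\mathcal A(Z)$. Pythagoras and Fact 4 give (2). $\square$

### A.4 The Lower Bound

*Proof of Theorem 2(i).* Fix $\xi\in(0,1)$ and put $D=L+d+1$.

**Step 1: Decomposing the first passes.** Write $(y,\zeta)=GC+E$, where $C$ is nonrandom with $d+1$ columns and $E$ is independent of $G$. Define
$$V_{-1}=\{0\},\qquad V_0=\operatorname{span}C,\qquad V_i=V_{i-1}+\operatorname{span}(\Sigma^{1/2}W_i),$$
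$$U_0=\{0\},\qquad U_i=\operatorname{span}(Z_1,\dots,Z_i).$$
All these spaces have dimension at most $D$. Let $Q_i$ and $O_i$ be orthonormal bases of $U_i\cap U_{i-1}^\perp$ and $V_i\cap V_{i-1}^\perp$.

Reveal $E$ and the rule's random numbers, then $GO_0$, $G'Q_1$, $GO_1$, and so on. At each stage this history contains everything the rule has seen. By Fact 3, on an enlarged probability space,
$$P_{V_{i-1}}^\perp G'Q_i=P_{V_{i-1}}^\perp\Gamma_i,\qquad P_{U_i}^\perp GO_i=P_{U_i}^\perp\Xi_i,$$
where each $\Gamma_i$ and $\Xi_i$ is standard conditionally on the preceding history.

Any $z\in U_r$ can be written as $z=\sum_iQ_ic_i$. Splitting $G'Q_i$ into its components inside and outside $V_{i-1}$ gives
$$G'z=\sum_{j=0}^{r-1}u_j+\sum_{i=1}^rP_{V_{i-1}}^\perp\Gamma_ic_i,\qquad u_j=O_j\Xi_j'P_{U_j}^\perp z.\tag{A3}$$

**Step 2: Bounding the corrections $u_j$.** Let $H=(P_{U_0}^\perp\Xi_0,\dots,P_{U_{r-1}}^\perp\Xi_{r-1})$. After padding each block to $D$ columns, $(\Xi_0,\dots,\Xi_{r-1})$ is a standard $T\times rD$ matrix. Fact 1 bounds its norm by $\sqrt T+O_p(\sqrt D)$, and conditionally bounds each $\|P_{U_j}\Xi_j\|$ by $O_p(\sqrt D)$. Hence w.h.p.
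$$\|H\|^2\le\bar T:=(1+\xi)T.$$
For $j\ge n$ we have $P_{U_j}^\perp=P_{U_j}^\perp P_{U_n}^\perp$, so
$$\sum_{j\ge n}\|u_j\|^2\le\|H'P_{U_n}^\perp z\|^2\le\bar T\sum_{i>n}\|c_i\|^2 .$$
With $s_i=\bar T\|c_i\|^2-\|u_{i-1}\|^2$, this says that for every $z$,
$$\sum_{i>n}s_i\ge0\qquad(0\le n<r).\tag{A4}$$

**Step 3: One round.** Let $\bar\kappa_j$ follow (3) with $\bar T$ in place of $T$, starting at $\bar\kappa_0=\kappa_0$. This sequence is nonincreasing, because $\bar\kappa_1\le\bar\kappa_0$ and $\kappa m(\kappa)$ is increasing. Put $k_i=\bar\kappa_{r-i}$, so that
$$k_{i-1}\le k_i,\qquad k_im(k_i)=\bar Tk_{i-1},\qquad m(k_i)\ge m(\kappa_0).$$
Define
$$e_0=\theta,\qquad e_i=e_{i-1}-\Sigma u_{i-1}-\Sigma P_{V_{i-1}}^\perp\Gamma_ic_i,\qquad\Psi_i=|e_i|^2_{k_i,V_{i-1}}.$$
Then $\Psi_0=b(\bar\kappa_r)$, and (A3) gives $\ell(X'z)=\|e_r\|^2\ge\Psi_r$.

For every $z$, the vector $e_{i-1}-\Sigma u_{i-1}$ lies in the span of $\theta$, $\Sigma V_{i-1}$ and the columns of $\Sigma P_{V_{l-1}}^\perp\Gamma_l$ for $l<i$. This space has dimension at most $2D$ and is determined before $\Gamma_i$ is revealed. By Lemma 1, w.h.p. and simultaneously for all $z$,
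$$\Psi_i\ge(1-\xi)\Big(|e_{i-1}-\Sigma u_{i-1}|^2_{k_i,V_{i-1}}+\bar Tk_{i-1}\|c_i\|^2\Big).$$

Let $u\perp V_{i-1}$ attain the minimum in (A1) for the first term on the right. Since $u_{i-1}\in V_{i-1}\cap V_{i-2}^\perp$, the vector $u+u_{i-1}$ is orthogonal to $V_{i-2}$ and has squared norm $\|u\|^2+\|u_{i-1}\|^2$. Using it as a candidate in the definition of $\Psi_{i-1}$, and using $k_{i-1}\le k_i$, we obtain
$$\Psi_{i-1}\le|e_{i-1}-\Sigma u_{i-1}|^2_{k_i,V_{i-1}}+k_{i-1}\|u_{i-1}\|^2 .$$
The last two displays give
$$\Psi_i\ge(1-\xi)(\Psi_{i-1}+k_{i-1}s_i).$$

**Step 4: Summing over rounds.** Iterating,
$$\Psi_r\ge(1-\xi)^r\Psi_0+\sum_{i=1}^r(1-\xi)^{r-i+1}k_{i-1}s_i .$$
The weights on $s_i$ are positive and nondecreasing in $i$. Summation by parts and (A4) show that the sum is nonnegative. Therefore, w.h.p.,
$$\mathcal A(Z)\ge(1-\xi)^r\,b(\bar\kappa_r).\tag{A5}$$
By (1) and induction, $\bar\kappa_r\ge(T/\bar T)^r\kappa_r$, and hence $b(\bar\kappa_r)\ge(T/\bar T)^rb(\kappa_r)$. Since $\xi$ was arbitrary, the claim follows. $\square$

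Because $m(\kappa_j)\ge m(\kappa_0)$ for all $j$, (1) and (3) also give
$$b(\kappa_r)\ge\big(m(\kappa_0)/T\big)^r\,b(\kappa_0).\tag{A6}$$

### A.5 Attaining the Bound

*Proof of Theorem 2(ii).* The rule ignores $y$. Put $k_i=\kappa_{r-i}$, $e_0=\theta$, $V_{-1}=\{0\}$ and $U_0=\{0\}$, and again write $\Psi_i=|e_i|^2_{k_i,V_{i-1}}$.

At step $i$, let $u\perp V_{i-2}$ attain the minimum defining $\Psi_{i-1}$. Put $V_{i-1}=V_{i-2}+\operatorname{span}u$ and observe $Gu$. For $i=1$ we have $u=(\Sigma^2+\kappa_r)^{-1}\Sigma\theta$, so $Gu$ is the stated theory variable. For $i>1$ it is the second pass of the preceding round. Define
$$h=P_{U_{i-1}}^\perp Gu,\qquad z_i=\|u\|^2h/\|h\|^2,\qquad e_i=e_{i-1}-\Sigma G'z_i,$$
with $z_i=0$ if $u=0$. The first pass on $z_i$ reveals $e_i$. By induction, $U_i:=U_{i-1}+\operatorname{span}z_i$ equals $GV_{i-1}$.

Since $z_i\perp GV_{i-2}$ and $z_i'Gu=\|u\|^2$, we have $P_{V_{i-1}}G'z_i=u$. Fact 3 gives
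$$\|z_i\|^2=(1+o_p(1))\|u\|^2/T,\qquad P_{V_{i-1}}^\perp G'z_i=\|z_i\|P_{V_{i-1}}^\perp\gamma,$$
with $\gamma$ conditionally standard. Lemma 1 and $k_im(k_i)/T=k_{i-1}$ now yield
$$\Psi_i\le(1+o_p(1))\big(\|e_{i-1}-\Sigma u\|^2+k_{i-1}\|u\|^2\big)=(1+o_p(1))\Psi_{i-1}.$$
Hence $\Psi_r\le(1+o_p(1))b(\kappa_r)$.

The noise proxies depend on nothing, so they can be included in round $r$. Let $Q$ be an orthonormal basis of their projection on $U_r^\perp$. As $Q\perp GV_{r-1}$, Fact 3 gives $G'Q=P_{V_{r-1}}^\perp\Gamma$ with $\Gamma$ conditionally standard. Lemma 2(a), with $A=\Sigma P_{V_{r-1}}^\perp$, $e=e_r$ and $\kappa=\kappa_0$, shows that $\mathcal A(Z)\le\Psi_r$ w.h.p. $\square$

*Proof of Corollary 1.* We have
$$\tau/(\lambda_{K+1}^2+\kappa)\le m(\kappa)\le K+\tau/\kappa .$$
So $\kappa_0m(\kappa_0)\sim\tau$ whenever $K=o(m(\kappa_0))$ and $m(\kappa_0)=o(\nu)$. By (1), replacing $\kappa_1$ with $\tau/T$ then changes $b(\kappa_r)$ by a factor $1+o(1)$. Apply Theorem 2(i) with $m(\kappa_0)=\sqrt{L\min(\nu,T)}$, and Theorem 2(ii) with $m(\kappa_0)=L/3$. $\square$

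### A.6 Forecast Comparisons

*Proof of Theorem 3.* The hypotheses imply $M\to\infty$ and $M=o(T)$. If $N\le M$, the placebo's span error is zero. Otherwise fix $\xi\in(0,1)$ and choose $m(\kappa_0)=(1-\xi)M$. Theorem 2(i) and (A6) give
$$b(\kappa_0)\le(1+o(1))(1-\xi)^{-r}\sigma^2\rho^{1/(r+1)}.$$
By Theorem 1(i), this bounds the placebo's span error w.h.p. The second term of (2) is at most $(1+o_p(1))\sigma^2\rho^{1/(r+1)}$. Let $\xi\downarrow0$. $\square$

*Proof of Corollary 2.* Assume (a). Choose $m_0=o(T)$ with $L+d=o(m_0)$ and $(T/m_0)^r\ell(\hat a)\to0$ in probability. If $N\le m_0$, letting $\kappa\downarrow0$ bounds the infimum in (c) by $m_0/T$. Otherwise take $m(\kappa_0)=m_0$. Theorem 2(i) and (A6) give $b(\kappa_0)\to0$, which proves (c).

Assume (c), and choose $\kappa$ with $b(\kappa)+m(\kappa)/T\to0$. Put $M=\lceil2m(\kappa)+\sqrt T\rceil$. If $N\le M$, the span error is zero. Otherwise there is $\kappa'\le\kappa$ with $m(\kappa')=M/2$, and Theorem 1(i) bounds the span error by $b(\kappa')\le b(\kappa)$. In both cases (2) gives (b).

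Finally, the placebo filter is a one-round filter that needs no theory variables, so (b) implies (a). $\square$

*Proof of Theorem 4.* We first adapt the lower bound. Take $V_0=\operatorname{span}(\Sigma^{-1/2}\Phi)$. The matrix
$$\Sigma^{-1/2}\Sigma_\varepsilon\Sigma^{-1/2}=I-\Sigma^{-1/2}\Phi\operatorname{Var}(f_t)\Phi'\Sigma^{-1/2}$$
acts as the identity on $V_0^\perp$. With $G^*=R^{-1/2}G$, it follows that $G^*$ is standard on $V_0^\perp$, and that this part is independent of $(G^*P_{V_0},y,\zeta)$. Replacing each proxy $z$ by $R^{1/2}z$ turns a rule for $G$ into a rule for $G^*$ with the same span error.

Section A.4 applies to $G^*$, except that $\Xi_0=G^*O_0$ need not be standard. Its law was used only to bound $\|H\|$. Adding an independent centered Gaussian matrix to $GO_0$ turns it into $\sqrt\Lambda$ times a standard matrix. Jensen's inequality, Fact 1 and concentration then give $\|\Xi_0\|\le(\Lambda+o_p(1))\sqrt T$. So (A5) holds with $\bar T=3\Lambda^2T$.

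If $N\le M$, the split placebo has zero span error. Otherwise choose $m(\kappa_0)=M/(2\Lambda^2)$. Then (A5), and (A6) with $\bar T$ in place of $T$, give $b(\kappa_0)=O(\rho^{1/(r+1)})$. For an orthonormal basis $Q$ of the noise proxies, the covariance of $\operatorname{vec}G'Q$ given $Q$ lies between $\Lambda^{-1}I$ and $\Lambda I$. Lemma 2(a) bounds the span error by $b(\kappa_0)$ w.h.p.

It remains to bound the third-pass error. By Assumption 2.3 we may treat the first-pass weights as independent of the last $n=\lfloor T/3\rfloor$ observations, and condition on them. Let $F$ be the $n\times M'$ matrix of regressors, normalized to have identity population covariance, and let $v$ stack the population residuals. The loss in excess of the span error is $\|(F'F)^{-1}F'v\|^2$.

Since $\operatorname{Var}(v)\preceq4\Lambda I$, the Gaussian fourth moment formula shows that each entry of $F'v$ has variance at most $8\Lambda^2n$. Each has mean zero.

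Next write $F=\Lambda^{-1/2}F_0+F_1$, with $F_0$ standard and independent of $F_1$. Projecting off the columns of $F_1$ and applying Fact 1 gives $F'F\succeq nI/(2\Lambda)$ w.h.p. The excess is therefore $O_p(M/T)=O_p(\rho^{1/(r+1)})$. $\square$

### A.7 Sharpness

*Proof of Proposition 1.* (i) Write $G=(g,G_2)$ and $\lambda=T^{0.2}$, so that $y=\theta_1g+\eta$. Up to scale, the 3PRF factor is
$$F=g+G_2v,\qquad v=G_2'g/(\lambda\|g\|^2).$$
Since $\|G_2'g\|^2/\|g\|^2\sim\chi^2_{N-1}$, we have
$$\|v\|^2=(1+o_p(1))T^{-0.6},\qquad g'G_2v=O_p(T^{0.6}),\qquad\|G_2v\|^2=O_p(T^{0.4}).$$
The third-pass coefficient $\hat c$ satisfies
$$\hat c-\theta_1=(F'\eta-\theta_1F'G_2v)/\|F\|^2=O_p(T^{-0.4}).$$
The loss is thus $(\hat c-\theta_1)^2+\hat c^2\|v\|^2=(1+o_p(1))\sigma^2T^{-0.6}$.

For the placebo, pass to a subsequence along which $M/T^{0.7}\to s\in[0,\infty]$. If $s=\infty$, the second term of (2) is of larger order than $T^{-0.3}$. Otherwise take $s'>s$ and $\kappa=T^{0.1}/s'$. Then $m(\kappa)\sim s'T^{0.7}$ and $b(\kappa)\sim\sigma^2T^{-0.3}/s'$. By Theorem 1(ii) and (2), the loss is at least
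$$\big(1/s'+s-o_p(1)\big)\,\sigma^2T^{-0.3}.$$
Let $s'\downarrow s$ and use $s+1/s\ge2$.

(ii) Put $z_1=\zeta$, $w_i=X'z_i/T$ and $z_{i+1}=z_i+\zeta-Xw_i$. With $S=X'X/T$, induction gives
$$\alpha-w_r=(I-S)^r\alpha .$$
The singular values of $X$ lie within $\sqrt N+O_p(1)$ of $\sqrt T$, by Fact 2 applied to the unit sphere for the smallest and the classical Gaussian bound for the largest. So $\|I-S\|\le3\sqrt\delta$ w.h.p.

Run the third pass on the single factor $Xw_r$. The error $y-X\alpha$ is independent of $X$, so
$$\|X(\hat a-\alpha)\|^2\le\|X(w_r-\alpha)\|^2+O_p(1).$$
Since the eigenvalues of $S$ lie in $[0.7,1.3]$ w.h.p., the stated upper bound follows.

For the placebo, $\operatorname{span}(X'Z)$ is a uniformly distributed subspace. If $M\le N/2$, the span error is at least $(1/2-o_p(1))\|\alpha\|^2$. If $M>N/2$, the second term of (2) is at least $(1/2-o_p(1))\sigma^2\delta$. Both bounds exceed $\delta/5$ w.h.p. $\square$
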